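# A Short Proof of Convergence under Linear Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner can catch up with a moving target by adding the average of its last $k$ steps to each update. Dereziński and Bhaskar showed this for an idealized form of gradient descent, when the target moves at constant velocity, $k\ge2$, and the step size lies in $(0,1)$. They appeal to the stability theory of polynomials. How much of that theory is needed? We prove their theorem with two uses of the triangle inequality, which place any unstable root on both sides of the same line. The argument covers all step sizes in $(0,2)$ and gives geometric convergence.

## 1 Introduction

Tracking guarantees in online learning usually charge the learner for the movement of the comparator [Zin03], and a model of that movement can reduce or remove the charge [HW13, BCZ22]. Dereziński and Bhaskar [DB15] estimate such a model from the learner's own past predictions. Their Theorem 1 says that an idealized version of the resulting algorithm converges to every linearly drifting comparator. They do not print the proof, but cite the Jury stability test [Cho11] as its tool. The theorem also follows from the known classification of stable trinomials [Kur94, Pap96, ČJ15, BBN23], so our contribution is the proof and not the statement. In the sections below, we reduce the theorem to a characteristic equation, compare the ways of treating that equation, and settle it by an argument that needs no stability test, trigonometry, calculus or division into cases.

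## 2 Background

At time $t$ the learner holds a model $\widehat\theta_t$ in a real normed space $\Theta$, for example $\mathbb R^n$. The comparator follows a linear drift, $\theta_t=\theta_0+t\cdot v$. Given losses $f_t$ and a window of integer width $k$, Average Momentum Gradient Descent (AMGD) [DB15] makes the update

$$\widehat\theta_{t+1}=\widehat\theta_t-\eta_t\nabla f_t(\widehat\theta_t)+\frac1k(\widehat\theta_t-\widehat\theta_{t-k}).$$

The idealized version replaces the gradient step by a fixed multiple of the vector pointing to the comparator:

$$\widehat\theta_{t+1}=\widehat\theta_t+\alpha(\theta_t-\widehat\theta_t)+\frac1k(\widehat\theta_t-\widehat\theta_{t-k}),\qquad t\ge k. \tag{1}$$

The initial models $\widehat\theta_0,\dots,\widehat\theta_k$ are arbitrary. Since $\theta_{t+1}=\theta_t+\frac1k(\theta_t-\theta_{t-k})$, subtraction shows that the error $e_t=\widehat\theta_t-\theta_t$ satisfies

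$$e_{t+1}=(1-\alpha)e_t+\frac1k(e_t-e_{t-k}). \tag{2}$$

The characteristic equation of this recurrence is

$$z^{k+1}=(1-\alpha)z^k+\frac1k(z^k-1). \tag{3}$$

We use one textbook fact about linear recurrences. If every complex root of (3) has $|z|<1$, then there are $C>0$ and $\rho\in(0,1)$, depending only on $k$ and $\alpha$, such that

$$\|e_t\|\le C\rho^t\max_{0\le i\le k}\|e_i\|\qquad\text{for all }t\ge0. \tag{4}$$

Indeed, (2) advances the window $(e_{t-k},\dots,e_t)$ by a fixed scalar matrix of order $k+1$ whose eigenvalues are the roots of (3). By the Jordan form, the entries of its $t$-th power are $O(\rho^t)$ for any $\rho$ larger than the moduli of all the roots.

## 3 Proposed Approach

It remains to locate the roots of (3). The Jury test does so by repeatedly lowering the degree, which produces a list of conditions whose length grows with $k$. Alternatively, (2) has the form $x_{t+1}-ax_t+bx_{t-k}=0$ with $a=1-\alpha+1/k$ and $b=1/k$. Kuruklis [Kur94], extending Levin and May [LM76], found all stable pairs $(a,b)$, and Papanicolaou [Pap96] gave another proof. This is the closest earlier result. Its conditions depend on the parity of $k$ and on an angle $\phi$ defined by $\sin((k+1)\phi)=|a|\sin(k\phi)$. They are quick to check for our coefficients, but the work then lies in the proof of the criterion.

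One can also apply the trigonometric method directly to (3), which is the shortest alternative we know. One writes a root with $|z|\ge1$ in polar form and takes imaginary parts. The inequality $|\sin k\phi|<k|\sin\phi|$, valid for $k\ge2$ and $\sin\phi\ne0$, then forces the root to be real. The ray $z\ge1$ is excluded by a monotonicity argument, and the ray $z\le-1$ by a further estimate.

We instead treat all these roots at once, by observing that *the intervals $[1-\alpha,1]$ and $[0,2-\alpha]$ have the same midpoint*. An unstable root turns out to favor the left endpoint of the first interval and the right endpoint of the second, which is impossible. The ingredients are classical. One is the geometric sum that connects window averages with trinomials (see [EW26] for a recent use). The other is the description of a half-plane by distances to two points: for real $p<q$,

$$|z-p|\le|z-q|\iff \operatorname{Re}z\le\frac{p+q}{2}. \tag{5}$$

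We have not seen them paired in this way in earlier work.

## 4 Analysis

Restricted to $\alpha\in(0,1)$, the convergence claim below is Theorem 1 of [DB15].

**Theorem 1** *Let $k\ge2$, $\alpha\in(0,2)$ and $\theta_t=\theta_0+t\cdot v$. From any initial models, the update (1) gives $\|\widehat\theta_t-\theta_t\|\to0$, at the geometric rate (4).*

**Proof.** By Section 2, it suffices to show that (3) has no root with $|z|\ge1$. Suppose that $z$ is such a root. Dividing by $z^k$ gives

$$z=1-\alpha+\frac{1-z^{-k}}{k}.$$

Here $z^{-k}\ne1$, since otherwise $|z|=|1-\alpha|<1$. Rearranging this equation in two ways, we get

$$|z-(1-\alpha)|=|z-1|\cdot\left|\frac{z^{-1}+z^{-2}+\dots+z^{-k}}{k}\right|\le|z-1|, \tag{6}$$

$$|z-(2-\alpha)|=\left|\frac{(k-1)\cdot1+z^{-k}}{k}\right|<1\le|z|. \tag{7}$$

The bounds hold because each fraction is an average of $k$ points of the closed unit disk. The second average lies strictly inside the disk because, for $k\ge2$, it includes the distinct points $1$ and $z^{-k}$.

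By (5), inequality (6) says that $\operatorname{Re}z\le1-\alpha/2$, while inequality (7) says that $\operatorname{Re}z>1-\alpha/2$. This is a contradiction. ∎

## 5 Examples

Scalar solutions of (2) show where the assumptions matter. For $k=1$ and $\alpha\in(0,2)$, equation (3) becomes $z^2-(2-\alpha)z+1=0$. Its roots $e^{\pm i\phi}$ are exactly the points where the line $\operatorname{Re}z=1-\alpha/2$ from the proof meets the unit circle. All inequalities in (6) and (7) become equalities, and the error $e_t=\cos(t\phi)$ oscillates forever. Convergence also fails for $\alpha=0$, where $e_t=1$ is a solution, and for $\alpha=2$ with $k$ even, where $e_t=(-1)^t$ is a solution. Thus neither $k=1$ nor an endpoint of $(0,2)$ can be added to the theorem.

The theorem applies to AMGD itself on the losses $f_t(\theta)=\frac12(\theta-\theta_t)^\top H(\theta-\theta_t)$ in $\mathbb R^n$, where $H$ is a fixed symmetric positive definite matrix and $\theta_t$ drifts linearly. Take $k\ge2$ and a constant step size $0<\eta<2/\lambda_{\max}(H)$. Along an eigenvector of $H$ with eigenvalue $\lambda$, the update is (1) with $\alpha=\eta\lambda\in(0,2)$. The error therefore decays geometrically, and the regret $\sum_{t\le T}\big(f_t(\widehat\theta_t)-f_t(\theta_t)\big)$ is bounded independently of $T$. Dereziński and Bhaskar conjecture convergence for general strongly convex and smooth losses. Our proof needs a linear recurrence with constant coefficients and does not settle that conjecture.
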